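# RATES OF CONVERGENCE IN EMPIRICAL BAYES ESTIMATION OF A GENERAL FUNCTION OF THE PARAMETER

Claude

*Autonomous unpublished manuscript*

A function $\lambda(\theta)$ is to be estimated under squared error in the family $h(x)\beta(\theta)e^{-\theta x}$, $\theta>0$. In two cases we determine which functions admit the rate $n^{-q}$, $0<q\le1$, uniformly over a class of priors. In the first, $h$ is of power type on $(0,\infty)$, and one positive and one negative moment of the prior are bounded. The rate is then attainable, up to a power of $\log n$, if and only if $\lambda$ continues analytically, with a specified growth, to the sector $|\arg z|<q\pi/2$. In the second, the priors lie on a compact subinterval of $(0,\infty)$, $\lambda$ is bounded, and $h$ satisfies an integrability condition that excludes exponential decay at $+\infty$. The best exponent is then the largest $q$ for which $\lambda$ continues to the region where a certain harmonic measure is less than $q$. In each case one estimated prior attains the best exponent for all $\lambda$ at once.

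*AMS subject classifications.* Primary 62C12; Secondary 62C20, 62G20.

*Key words and phrases.* Empirical Bayes estimation, minimax regret, analytic continuation, harmonic measure.

**1. Introduction.** Let

$$f(x\mid\theta)=h(x)\beta(\theta)e^{-\theta x},\qquad x>a\ge-\infty,\quad\theta>0,$$

where $h$ is known, positive and measurable, and $1/\beta(\theta)=\int h(x)e^{-\theta x}dx$ is finite for every $\theta>0$. Under a prior $G$ the marginal density is $f_G=hL_G$, where $L_G(x)=\int\beta(\theta)e^{-\theta x}dG(\theta)$. If $\lambda$ is a real Borel function with $\int\lambda^2dG<\infty$, its Bayes estimator under squared error is

$$d_G(x)=\int\lambda(\theta)f(x\mid\theta)\,dG(\theta)\big/f_G(x).$$

Call the risk of this estimator $B(G)$. In the problem of Robbins (1964), $G$ is unknown, and an estimator $d_n(x)$ is formed from independent past observations $x_1,\dots,x_n$ with density $f_G$. Its risk $B_n$ satisfies

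$$B_n-B(G)=\int E\{d_n(x)-d_G(x)\}^2f_G(x)\,dx.\tag{1.1}$$

For a class $\mathscr G$ of priors put $R_n(\lambda)=\inf_{d_n}\sup_G\{B_n-B(G)\}$. Suprema of this regret are always taken over those $G\in\mathscr G$ with $\int\lambda^2dG<\infty$.

Lin (1975, Theorem 3.2) proved that $B_n-B(G)=O(n^{-q})$ with an exponent $q<\frac13$. Besides smoothness, moment and tail conditions, he required a representation

$$d_G(x)f_G(x)=\textstyle\sum_{t=0}^m w_t(x)f_G^{(t)}(x)\tag{1.2}$$

with known $w_t$. Degenerate priors show that (1.2) can hold for all $G$ only if $\lambda$ is a polynomial.

For $\lambda(\theta)=\theta$, Singh (1979) obtained exponents arbitrarily near 1 without smoothness of $h$; see also Li, Gupta and Liese (2005). Pensky (1997) proposed a general construction for other functions. Pensky and Singh (1999) treated the mean life, the variance and the reliability under compactly supported priors. Sharp orders for Poisson and normal means are due to Polyanskiy and Wu (2021) and Chen and Wu (2026).

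The work closest to ours is that of Kang, Polyanskiy and Teh (2026), also on the Poisson and normal models. They give sharp rates for polynomials and for the worst function in a Hölder ball, and upper bounds for analytic functions. In a related regression problem, Chen, Gu and Kwon (2025) show that a nonanalytic function admits no polynomial rate. Pensky (2017) finds minimax rates for linear functionals in deconvolution, under conditions on their Fourier transforms. We know of no earlier result that gives the best empirical Bayes exponent for each individual $\lambda$ in the present family.

We discard (1.2) and find that exponent in two cases. Neither requires $h$ to be continuous.

*Case I.* Here $a=0$ and, for some $k>0$ and $0<b\le b'$,

$$h(x)\asymp x^{k-1}\quad(0<x\le1),\qquad c\Big(\frac yx\Big)^b\le\frac{yh(y)}{xh(x)}\le C\Big(\frac yx\Big)^{b'}\quad(0<x\le y).\tag{1.3}$$

Every gamma family qualifies. For given $p,p'>0$ and $M>1$, the class $\mathscr G$ consists of the priors on $(0,\infty)$ with

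$$\textstyle\int W\,dG\le M,\qquad W(\theta)=\max(\theta^p,\theta^{-p'}).\tag{1.4}$$

*Case II.* Here $a$ may be finite or infinite, and

$$\iint_{a<x<y}\frac{h(x)}{h(y)}e^{-\eta(|x|+|y|)}dx\,dy<\infty\qquad\text{for every }\eta>0.\tag{1.5}$$

This holds, for instance, if $h$ is continuous, is monotone near $a$, and has $\log h(x)=o(x)$ as $x\to\infty$. The class $\mathscr G$ consists of all priors on $\Theta=[\kappa_0,\kappa_1]$, where $0<\kappa_0<\kappa_1<\infty$, and $\lambda$ is assumed bounded on $\Theta$.

These hypotheses neither imply nor follow from Lin's, although Case I includes his example. The normal location family belongs to neither case. We do not determine the best powers of $\log n$.

The estimators are defined in Section 2. The main results are Theorems 3.3 and 3.4 of Section 3, and Section 4 applies them to particular functions.

**2. Empirical Bayes estimators.** In what follows, $c$ and $C$ are positive constants and $A$ is a nonnegative exponent. They may change from line to line. They may depend on $h$, $\mathscr G$, $\lambda$ and quantities declared fixed, but not on $n$ or on the particular prior. The notation $u\asymp v$ means $cv\le u\le Cv$.

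Choose $G_n\in\mathscr G$ so that

$$\textstyle\prod_{i=1}^nf_{G_n}(x_i)\ge\frac12\sup_{G\in\mathscr G}\prod_{i=1}^nf_G(x_i).\tag{2.1}$$

This is a restricted form of the estimator of Kiefer and Wolfowitz (1956). The likelihood is bounded and weakly continuous on $\mathscr G$. A measurable choice is therefore the first member of a fixed countable dense subset that satisfies (2.1).

In Case I define

$$V(\theta)=\max(\theta^\gamma,\theta^{-p'/2}),\qquad\gamma=\max(p/2,\;p-k/2),\tag{2.2}$$

and let $\lambda_n=\lambda$ where $V\le n^{1/2}$ and $\lambda_n=0$ elsewhere. In Case II let $\lambda_n=\lambda$. For $\lambda$ bounded on compact sets, our estimator is

$$d_n(x)=\int\lambda_n(\theta)f(x\mid\theta)\,dG_n(\theta)\big/f_{G_n}(x).\tag{2.3}$$

It uses the class $\mathscr G$, but it has no tuning constant that depends on $\lambda$.

**3. Rates of convergence.** We first describe the functions that will appear. Throughout, $0<q\le1$.

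In Case I, let $\mathscr A_q$ be the class of functions on $(0,\infty)$ that extend holomorphically to the sector $S_q=\{z\ne0:|\arg z|<q\pi/2\}$ and satisfy there, for some $C$ and $A$,

$$|\lambda(z)|\le C\,V(|z|)^{1-q}\left(\frac{1+\big|\log|z|\big|}{q\pi/2-|\arg z|}\right)^A.\tag{3.1}$$

Both $V$ and $W$ are submultiplicative. Also $\beta$ is increasing, and a change of scale in the integral for $1/\beta$, together with (1.3), gives

$$\frac1{\beta(r)}\asymp\frac{h(1/r)}r,\qquad\frac{\beta(r)}{\beta(rv)}\le C\max(1,v^{-b'}),\qquad\beta(r)\asymp r^k\ \ (r\ge1).\tag{3.2}$$

In Case II, let $\Theta^*=[\kappa_0-\kappa_1,0]$ be the mirror image of $\Theta$ in the line $\operatorname{Re}z=\kappa_0/2$. Let $U$ be the continuous function on the Riemann sphere that equals 0 on $\Theta$, equals 2 on $\Theta^*$, and is harmonic elsewhere. Put

$$D_q=\{z:U(z)<q\}.$$

By symmetry $U=1$ on the line, so $D_1$ is the half-plane $\operatorname{Re}z>\kappa_0/2$. On $D_1\setminus\Theta$, the function $U$ is the harmonic measure of the line. The complement of $\Theta\cup\Theta^*$ is conformally an annulus, so the sets $\{U=s\}$, $0<s<2$, are analytic Jordan curves on the sphere. For $q<1$, $D_q$ is the bounded domain enclosed by $\{U=q\}$.

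Our first theorem concerns the denominator of (2.3). Write $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2dx$. The proof is a bracketing argument of the kind used by Wong and Shen (1995) and Ghosal and van der Vaart (2001).

THEOREM 3.1. *In Cases* I *and* II, *for all $G\in\mathscr G$ and $n\ge2$,*

$$EH^2(f_{G_n},f_G)\le C(\log n)^3/n.$$

PROOF. Let $r_j=(3/2)^j$ and $I_j=[r_j,r_{j+1})$ for integers $j$. In Case II retain only the finitely many $I_j$ that meet $\Theta$. For $G'\in\mathscr G$, expansion of $e^{(r_{j+1}-\theta)x}$ gives $f_{G'}=\sum_j\sum_{i\ge0}c_{ij}\phi_{ij}$, where

$$\phi_{ij}(x)=f(x\mid r_{j+1})\frac{(r_jx)^i}{i!},\qquad c_{ij}=\int_{I_j}\frac{\beta(\theta)}{\beta(r_{j+1})}\Big(\frac{r_{j+1}-\theta}{r_j}\Big)^idG'(\theta).$$

Since $|r_jx|^i/i!\le e^{r_j|x|}$, we have

$$\int|\phi_{ij}|\,dx\le\frac{\beta(r_{j+1})}{\beta(r_j/2)}+\frac{\beta(r_{j+1})}{\beta(5r_j/2)}\le C,\qquad0\le c_{ij}\le\bar c_{ij}:=C2^{-i}e^{-c|j|}.$$

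In Case I these bounds use (3.2) and (1.4).

Choose $J=O(\log n)$ so that the $\bar c_{ij}$ with $\max(i,|j|)>J$ sum to at most $n^{-2}$. Round each remaining $c_{ij}$ down to a multiple $c_{ij}^*$ of $n^{-3}$, and put

$$f^*=\sum_{\max(i,|j|)\le J}\big(c_{ij}^*\phi_{ij}+n^{-3}|\phi_{ij}|\big)+\sum_{\max(i,|j|)>J}\bar c_{ij}|\phi_{ij}|.$$

Then $f^*\ge f_{G'}$ and $\int(f^*-f_{G'})\le Cn^{-2}$. As $G'$ varies, at most $\exp\{C(\log n)^3\}$ functions $f^*$ arise.

If $H^2(f_{G'},f_G)\ge s$, the Schwarz inequality gives $\int(f^*f_G)^{1/2}\le1-s/2+C/n$. Markov's inequality, applied to the square root of the product, then yields

$$P\{\textstyle\prod_if^*(x_i)/f_G(x_i)\ge\frac12\}\le Ce^{-ns/2}.$$

By (2.1), it follows that $P\{H^2(f_{G_n},f_G)\ge s\}\le\exp\{C(\log n)^3-ns/2\}$. Integrating the smaller of this bound and 1 over $s$ proves the theorem.

When a prior $G$ has been specified, let $\langle u\rangle(x)$ denote the posterior mean of $u(\theta)$, and let $\|\cdot\|$ be the norm of $L^2(f_G)$. The next theorem controls the numerator of (2.3) through the denominator, and so takes the place of (1.2). Power laws of a similar kind occur in the extrapolation of Laplace transforms (Brown and Grabovsky (2024)).

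THEOREM 3.2. *Let $G\in\mathscr G$, let $\psi$ be a real Borel function with $|\psi|\le1$, and put $\varepsilon=\|\langle\psi\rangle\|$.*

(a) *In Case* I, $\|\langle V\rangle\|\le C$. *If $\lambda\in\mathscr A_q$, then for every $\tau\ge2$,*

$$\|\langle\lambda\psi\rangle\|\le C(\log\tau)^A(\tau^{1-q}\varepsilon+\tau^{-q}).\tag{3.3}$$

(b) *In Case* II, *if $\lambda$ extends holomorphically to $D_q$ and $s\in(0,q)$ is fixed, then $\|\langle\lambda\psi\rangle\|\le C\varepsilon^s$.*

*The constants do not depend on $G$, $\psi$ or $\tau$.*

PROOF. Write $L=L_G$ and $\Delta(x)=\int\psi(\theta)\beta(\theta)e^{-\theta x}dG$, so that $\varepsilon^2=\int\Delta^2h/L$.

(a) Jensen's inequality and (1.4) bound $\|\langle\theta^{p/2}\rangle\|$ and $\|\langle\theta^{-p'/2}\rangle\|$. For the first assertion it remains to bound $\|\langle\theta^\gamma\rangle\|$ when $\gamma=p-k/2$. The compact set $\{W\le2M\}$ has prior mass at least $\frac12$, so $L\ge c$ on $(0,1]$. By Minkowski's inequality and (3.2),

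$$\Big(\int_0^1\langle\theta^\gamma\rangle^2f_G\,dx\Big)^{1/2}\le C\int\theta^\gamma\beta(\theta)\beta(2\theta)^{-1/2}dG\le C\int W\,dG.$$

The derivative of $\langle\theta^\gamma\rangle(x)$ is minus the posterior covariance of $\theta^\gamma$ and $\theta$, and so is nonpositive. Hence $\langle\theta^\gamma\rangle(x)\le\langle\theta^\gamma\rangle(1)\le C$ for $x>1$. Thus $\|\langle V\rangle\|\le C$.

To prove (3.3), we expand $\lambda$ in dilates of the functions

$$\varphi_t(z)=\exp\{it\log z-(\log z)^2\},\qquad t\text{ real}.$$

This is Gabor's expansion in the variable $\log\theta$. We bound each term in two ways. First, $V(r)|\varphi_t(\theta/r)|\le V(\theta)V(r/\theta)|\varphi_t(\theta/r)|\le CV(\theta)$ for $r>0$, so

$$\|\langle\varphi_t(\theta/r)\psi\rangle\|\le C/V(r).\tag{3.4}$$

Second, on $\operatorname{Re}z\ge0$ the function $\varphi_t$ and its first two derivatives are bounded by $C(1+|t|)^2e^{\pi|t|/2}\exp\{-(\log|z|)^2/2\}$. Cauchy's formula on this half-plane gives, for $v>0$,

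$$\varphi_t(v)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\varphi_t(iy)}{v-iy}\,dy=\int_0^\infty K_t(u)e^{-vu}du,\qquad K_t(u)=\frac1{2\pi}\int_{-\infty}^\infty\varphi_t(iy)e^{iyu}dy.$$

Two integrations by parts show that $|K_t(u)|\le\xi(1+u)^{-2}$, where $\xi=C(1+|t|)^2e^{\pi|t|/2}$. Moreover,

$$\langle\varphi_t(\theta/r)\psi\rangle(x)=\frac1{L(x)}\int_0^\infty rK_t(ru)\Delta(x+u)\,du.$$

Apply the Schwarz inequality with the probability density $r(1+ru)^{-2}$, and use the fact that $L$ decreases. This gives

$$\|\langle\varphi_t(\theta/r)\psi\rangle\|^2\le\xi^2\int_0^\infty\frac{\Delta^2(y)}{L(y)}\int_0^y\frac{r\,h(x)\,dx}{\{1+r(y-x)\}^2}\,dy.$$

The inner integral is at most $Ch(y)$. Indeed, (1.3) gives $h(x)\le Ch(y)$ on $[y/2,y]$. On $(0,y/2)$ the factor multiplying $h(x)$ is at most $1/(2y)$, while $\int_0^yh\le Cyh(y)$. Therefore

$$\|\langle\varphi_t(\theta/r)\psi\rangle\|\le C(1+|t|)^2e^{\pi|t|/2}\varepsilon.\tag{3.5}$$

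Now put

$$\hat\lambda(w,t)=\int_{-\infty}^\infty\lambda(e^u)e^{-(u-w)^2-it(u-w)}du,\qquad Y=V(e^w)e^{\pi|t|/2},$$

and note that $\log(eY)\asymp1+|w|+|t|$. Move the path of integration to $\operatorname{Im}u=-\frac{q\pi}2\,t/(1+|t|)$. By (3.1),

$$|\hat\lambda(w,t)|\le C(\log eY)^A\,V(e^w)\,Y^{-q}.\tag{3.6}$$

Invert the Fourier transform in $t$, multiply by $e^{-(u-w)^2}$, and integrate over $w$. The result is

$$\lambda(\theta)=(2\pi^3)^{-1/2}\iint\hat\lambda(w,t)\,\varphi_t(\theta e^{-w})\,dt\,dw.$$

The integral of the absolute value is at most $CV(\theta)$, so posterior means may be taken under the integral sign. Minkowski's inequality and (3.4)–(3.6) give

$$\|\langle\lambda\psi\rangle\|\le C\iint(\log eY)^A\,Y^{-q}\min(1,\varepsilon Y)\,dt\,dw.$$

For $y\ge1$, the area of $\{Y\le y\}$ is a constant multiple of $(\log y)^2$. The regions $Y\le\tau$ and $Y>\tau$ therefore contribute the two terms of (3.3).

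(b) The function $T_x(z)=\langle\psi/(\theta-z)\rangle(x)$ is holomorphic on the sphere off $\Theta$. Fix $\eta>0$ with $s+\eta<q$. On the curve $\{U=\eta\}$ we have $|T_x|\le C$.

The curve $\{U=1+\eta\}$ lies in $\operatorname{Re}z\le(\kappa_0-\eta')/2$ for some $\eta'>0$. There $T_x(z)=L(x)^{-1}\int_0^\infty e^{zu}\Delta(x+u)\,du$. Since $L(x+u)\le e^{-\kappa_0u}L(x)$, the Schwarz inequality gives on this curve

$$|T_x(z)|^2\le\varepsilon^2\frac{J(x)}{L(x)},\qquad J(x)=\int_0^\infty\frac{e^{-\eta'u}}{h(x+u)}\,du.$$

Apply the maximum principle to $\log|T_x|$ between the two curves. It shows that $|T_x|^2\le C(\varepsilon^2J/L)^s$ on $\{U=s+\eta\}$. Cauchy's formula for $\lambda$ on this last curve gives the same bound for $\langle\lambda\psi\rangle^2(x)$. By Hölder's inequality,

$$\|\langle\lambda\psi\rangle\|^2\le C\varepsilon^{2s}\int f_G^{1-s}(hJ)^s\,dx\le C\varepsilon^{2s}\Big(\int f_Ge^{\kappa_0|x|/2}dx\Big)^{1-s}\Big(\int hJe^{-c|x|}dx\Big)^s,$$

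with $c=\kappa_0(1-s)/(2s)$. The first integral on the right is bounded uniformly over priors on $\Theta$. The second is finite by (1.5). The proof is complete.

We next compare the Bayes estimators of two priors. Let $G$ and $\psi$ be given, with $|\psi|\le1$. If $d_+$ and $d_-$ belong to the priors proportional to $(1+\psi)G$ and $(1-\psi)G$, then

$$d_+-d_-=2\,\frac{\langle\lambda\psi\rangle-\langle\lambda\rangle\langle\psi\rangle}{1-\langle\psi\rangle^2}.\tag{3.7}$$

For bounded $\lambda$, treating $|\langle\psi\rangle|\le\frac12$ and $|\langle\psi\rangle|>\frac12$ separately gives

$$|d_+-d_-|\le3|\langle\lambda\psi\rangle|+4\sup|\lambda|\cdot|\langle\psi\rangle|.\tag{3.8}$$

This will let us pass from Hellinger distance to regret, as in Jiang and Zhang (2009). A similar reduction is Lemma 8 of Chen and Wu (2026). In the opposite direction we use Le Cam's two-point method, in the following form.

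LEMMA 3.1. *Let $G$ be a prior with $\int\lambda^2dG<\infty$, and let $|\psi|\le1$. Suppose that the priors proportional to $(1\pm\psi/2)G$ belong to $\mathscr G$, and that $16n\|\langle\psi\rangle\|^2\le1$. Then*

$$\|\langle\lambda\psi\rangle-\langle\lambda\rangle\langle\psi\rangle\|^2\le24R_n(\lambda).$$

PROOF. The two marginal densities $f_\pm$ are the normalizations of $(1\pm\langle\psi\rangle/2)f_G$. The normalizing constants lie in $[\frac12,\frac32]$, so $f_\pm\ge f_G/3$.

Before normalization the squared Hellinger distance is at most $\|\langle\psi\rangle\|^2/2$. In any normed space, $\big|u/|u|-v/|v|\big|\le2|u-v|/|u|$. Hence $H^2(f_+,f_-)\le4\|\langle\psi\rangle\|^2\le1/(4n)$, and the minimum of the two joint densities of $x_1,\dots,x_n$ has integral at least $\frac12$.

By (1.1), the two regrets of any estimator therefore sum to at least $\frac14\int(d_+-d_-)^2\min(f_+,f_-)\,dx$, where $d_\pm$ are the two Bayes estimators. Now use (3.7) with $\psi/2$ in place of $\psi$.

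In Case I we apply this lemma at every scale $r>0$. Fix $N>b'+p+p'+1$, and let $\delta_v$ be the unit mass at $v$. We use three choices of a measure $P$, a function $\chi$ and a number $\zeta\in(0,1]$:

1. $P=\delta_1+\delta_{v_0}$ with $1<v_0\le2$; $\chi$ is the indicator of either atom; $\zeta=1$.
2. $P$ is as in choice 1; $\chi(1)=1$ and $\chi(v_0)=-1$; $\zeta=v_0-1$.
3. $dP=v^{N-1}e^{-v}dv/\Gamma(N)$; $\chi(v)$ is the real or imaginary part of $v^{it}$; $\zeta=|\Gamma(N+it)|/\Gamma(N)$.

Let $\ell_0(y)$, $\ell(y)$ and $\ell_\lambda(y)$ be the integrals of $1$, $\chi(v)$ and $\lambda(rv)\chi(v)$ against $e^{-vy}dP(v)$. In all three choices,

$$\ell_0(y)\le2,\qquad\ell^2(y)\le C\zeta^2\ell_0(y)(1+y)^{-N}\qquad(y>0).\tag{3.9}$$

In choice 1 this follows from $|\ell|\le\ell_0\le2e^{-y}$, and in choice 2 from $|\ell|\le\zeta ye^{-y}$ and $\ell_0\ge e^{-y}$. In choice 3, $\ell_0=(1+y)^{-N}$, and $\ell$ is the real or imaginary part of $\Gamma(N+it)(1+y)^{-N-it}/\Gamma(N)$.

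For $0<\eta<1$ put $\rho=\eta/W(r)$, and define a measure $Q$ by

$$\int u\,dQ=\rho\int u(rv)\frac{\beta(r)}{\beta(rv)}\,dP(v).$$

LEMMA 3.2. *In Case* I, *fix an integer $n_0\ge1$. There are constants $\eta$ and $C$, independent of $r$ and of the choice of $(P,\chi,\zeta)$, with the following property. Let $G$ be the prior proportional to $\delta_1+Q$. If $\int\lambda^2dG<\infty$ and $1\le n\le n_0V(r)^2/\zeta^2$, then*

$$\int_1^2\{\ell_\lambda(y)-d_G(y/r)\ell(y)\}^2dy\le CV(r)^2R_n(\lambda).\tag{3.10}$$

PROOF. Replacing $dP$ by $\chi\,dP$ in the definition of $Q$ gives a signed measure. Let $\psi$ be its density with respect to $\delta_1+Q$. By (3.2), $\int W\,dQ\le C\eta$. Since $W\ge W(1)=1$ and $M>1$, for small $\eta$ the mass of $Q$ is at most 1 and the priors proportional to $(1\pm\psi/2)G$ lie in $\mathscr G$.

Put $L^*(x)=\beta(1)e^{-x}+\rho\beta(r)\ell_0(rx)$. Then $hL^*/2\le f_G\le hL^*$, and

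$$\langle\psi\rangle(x)=\frac{\rho\beta(r)\ell(rx)}{L^*(x)},\qquad\langle\lambda\psi\rangle(x)=\frac{\rho\beta(r)\ell_\lambda(rx)}{L^*(x)}.$$

Writing $(1+rx)^{-N}$ as the Laplace transform of the measure in choice 3, we see from (3.2) that $\beta(r)\int(1+rx)^{-N}h(x)\,dx\le C$. Keeping only the second term of $L^*$ and using (3.9), we obtain

$$\|\langle\psi\rangle\|^2\le C\zeta^2\rho.$$

For $r\ge1$ there is another bound. Keep the first term of $L^*$ on $(0,1]$ and the second on $(1,\infty)$. Then

$$\|\langle\psi\rangle\|^2\le C\zeta^2\rho^2\beta(r)+C\zeta^2\rho\beta(r)r^{-N}\int_1^\infty x^{-N}h(x)\,dx\le C\eta\zeta^2\frac{\beta(r)}{W(r)^2}.$$

By (2.2) and (3.2),

$$V(r)^2=W(r)\quad(r\le1),\qquad V(r)^2\asymp\max\{W(r),W(r)^2/\beta(r)\}\quad(r\ge1).\tag{3.11}$$

Thus $\|\langle\psi\rangle\|^2\le C\eta\zeta^2/V(r)^2$ for all $r$, with $C$ independent of $\eta$. Fix $\eta$ so small that Lemma 3.1 applies to every $n$ in the stated range.

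On $[1/r,2/r]$ we have $h(x)\ge cr/\beta(r)$. On the same interval $L^*\le C\{1+\rho\beta(r)\}$ if $r\ge1$. If $r\le1$, then $L^*\le C\rho\beta(r)$ there, because $\rho\beta(r)\ge cr^{p'+b'}\ge ce^{-1/r}$. By (3.11), in both cases

$$\rho^2\beta(r)^2h(x)/L^*(x)\ge cr/V(r)^2.$$

Restricting the norm in Lemma 3.1 to this interval and putting $y=rx$ gives (3.10).

We can now prove the main theorem.

THEOREM 3.3. *In Case* I, *let $\lambda$ be any real Borel function on $(0,\infty)$, and let $0<q\le1$. The following are equivalent.*

(i) *$R_n(\lambda)=O(n^{-q}(\log n)^A)$ for some $A$.*

(ii) *$\lambda\in\mathscr A_q$.*

(iii) *$\lambda$ is bounded on compact sets, and for some $A$ the estimators* (2.3) *satisfy*

$$\sup\nolimits_G\{B_n-B(G)\}=O(n^{-q}(\log n)^A).$$

PROOF. Clearly (iii) implies (i).

Assume (ii). Put $\tau=n^{1/2}$, where $n\ge4$. By (3.1) there is a number $M_n=C\tau^{1-q}(\log\tau)^A$ such that

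$$|\lambda_n|\le M_n,\qquad|\lambda-\lambda_n|\le M_nV/\tau.$$

We take $A$ at least as large as in (3.3). Let $d_G^*$ be the Bayes estimator of $\lambda_n$ under $G$. By Theorem 3.2(a), $\int(d_G^*-d_G)^2f_G\le CM_n^2/n$.

Fix the sample, and take posterior means and norms under $\bar G=(G_n+G)/2\in\mathscr G$. With $\psi=d(G_n-G)/d(G_n+G)$, we have $G_n=(1+\psi)\bar G$ and $G=(1-\psi)\bar G$. Also

$$\varepsilon^2=\|\langle\psi\rangle\|^2=\frac12\int\frac{(f_{G_n}-f_G)^2}{f_{G_n}+f_G}\,dx\le H^2(f_{G_n},f_G).\tag{3.12}$$

Theorem 3.2(a) gives

$$\|\langle\lambda_n\psi\rangle\|\le\|\langle\lambda\psi\rangle\|+CM_n/\tau\le CM_n(\varepsilon+1/\tau).$$

Since $f_G\le2f_{\bar G}$, inequality (3.8) for $\lambda_n$ shows that $\int(d_n-d_G^*)^2f_G\le CM_n^2(\varepsilon^2+1/n)$. Taking expectations and using Theorem 3.1, we find $B_n-B(G)\le CM_n^2(\log n)^3/n$. This is (iii).

Finally assume (i), with the bound valid for $n\ge n_0\ge2$. Take $n=\lfloor n_0V(r)^2/\zeta^2\rfloor$ in Lemma 3.2. Write $|\cdot|_2$ for the norm of $L^2[1,2]$, and put $\Lambda(r)=V(r)^{1-q}(1+|\log r|)^A$. Whenever the prior of that lemma has $\int\lambda^2dG<\infty$,

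$$|\ell_\lambda-d_G(\cdot/r)\ell|_2\le C\Lambda(r)\zeta^q\{\log(e/\zeta)\}^A.\tag{3.13}$$

The three choices will give growth, continuity and analyticity in turn.

In choice 1 the prior has finite support, and it is the same for both indicators. Thus (3.13) bounds both $|\lambda(r)-d_G(\cdot/r)|_2$ and $|\lambda(rv_0)-d_G(\cdot/r)|_2$ by $C\Lambda(r)$. Hence $|\lambda(r)-\lambda(rv_0)|\le C\Lambda(r)$. Join 1 to $r$ by at most $1+|\log_2r|$ steps of ratio at most 2. After increasing $A$, we obtain

$$|\lambda(r)|\le C\Lambda(r)\qquad(r>0).$$

It follows that $\int\lambda^2dG<\infty$ in choice 3 as well. Moreover, $d_G(y/r)$ is a weighted average of $\lambda(1)$ and $\int\lambda(rv)e^{-vy}dP/\ell_0(y)$. Since $\Lambda$ is submultiplicative, $|d_G(y/r)|\le C\Lambda(r)$ for $1\le y\le2$. Also $|\ell|\le C\zeta$ by (3.9). In every choice, therefore,

$$|\ell_\lambda|_2\le C\Lambda(r)\zeta^q\{\log(e/\zeta)\}^A.\tag{3.14}$$

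In choice 2, $\ell_\lambda(y)=\{\lambda(r)-\lambda(rv_0)\}e^{-y}+\lambda(rv_0)\ell(y)$. So (3.14) gives $|\lambda(r)-\lambda(rv_0)|\le C\Lambda(r)(v_0-1)^{q/2}$, and $\lambda$ is continuous.

In choice 3, put $\omega(v)=v^{N-1}(e^{-2v}-e^{-3v})$. Then $\Gamma(N)\int_1^2\ell_\lambda\,dy$ is the real or imaginary part of

$$F_r(t)=\int_0^\infty\lambda(rv)\omega(v)v^{it}\,\frac{dv}v.$$

By Stirling's formula, $\zeta\asymp(1+|t|)^{N-1/2}e^{-\pi|t|/2}$. Hence (3.14) gives

$$|F_r(t)|\le C\Lambda(r)(1+|t|)^Ae^{-q\pi|t|/2}.$$

Fourier inversion in $\log v$, with the continuity of $\lambda$, shows that for every $v>0$,

$$\lambda(rv)\omega(v)=\frac1{2\pi}\int_{-\infty}^\infty F_r(t)v^{-it}dt.\tag{3.15}$$

The right side is holomorphic for $v\in S_q$, and is bounded there by $C\Lambda(r)(q\pi/2-|\arg v|)^{-A-1}$. The function $\omega$ has no zero in $\operatorname{Re}v>0$, and it is bounded away from zero on the unit semicircle in that half-plane.

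Taking $r=1$ in (3.15) extends $\lambda$ to $S_q$. By the identity theorem, (3.15) then holds on $S_q$ for every $r$. Taking $r=|z|$ and $v=z/|z|$ gives (3.1). This proves (ii), and with it the theorem.

For priors on a compact interval, the sectors are replaced by the domains $D_q$. The converse below dualizes the two-point bound, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019); the latter authors also evaluate such bounds by complex analysis. It ends with the classical telescoping argument of Bernstein and Walsh (see Walsh (1969)).

THEOREM 3.4. *In Case* II, *let $\lambda$ be a bounded Borel function on $\Theta$, and let $0<q\le1$.*

(a) *If $\lambda$ extends holomorphically to $D_q$, then the estimators* (2.3) *satisfy $\sup_G\{B_n-B(G)\}=O(n^{-s})$ for every $s<q$.*

(b) *If $R_n(\lambda)=O(n^{-q})$, then $\lambda$ extends holomorphically to $D_q$.*

PROOF. (a) Define $\bar G$, $\psi$ and $\varepsilon$ as in (3.12), and let $0<s<q$. By (3.8) and Theorem 3.2(b), $\int(d_n-d_G)^2f_G\le C\varepsilon^{2s}$. By Jensen's inequality and Theorem 3.1, the expectation is at most $C\{(\log n)^3/n\}^s$. Since $s<q$ is arbitrary, (a) follows.

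(b) Let $\|\cdot\|_*$ be the norm of $L^2(e^{\kappa_0x}h(x)\,dx)$. For a finitely supported signed measure $\nu$ on $\Theta$, put $\ell_\nu(x)=\int e^{-\theta x}d\nu$. Then $\|\ell_\nu\|_*$ is finite, and it is positive unless $\nu=0$.

Suppose first that $|\nu|(\Theta)=1$. Define

$$dG=\frac{d(\delta_{\kappa_0}+|\nu|)}{Z\beta(\theta)},\qquad\psi=\frac{d\nu}{d(\delta_{\kappa_0}+|\nu|)},$$

where $Z\asymp1$ is the normalizing constant. Since $ZL_G(x)\ge e^{-\kappa_0x}$, we have $\|\langle\psi\rangle\|\le C\|\ell_\nu\|_*$. If $\|\ell_\nu\|_*$ is small, apply Lemma 3.1 with $n\asymp\|\ell_\nu\|_*^{-2}$. As $\lambda$ is bounded, this gives

$$\|\langle\lambda\psi\rangle\|\le C\|\ell_\nu\|_*^q.$$

If $\|\ell_\nu\|_*$ is not small, the same inequality follows from boundedness alone.

Fix $s\in(0,q)$. Since $D_s$ is bounded, we can choose a compact interval $I\subset(a,\infty)$ so short that the entire function $\omega(z)=\int_Ie^{-zx}h(x)\,dx$ has no zero in $D_s$. Now $\int\lambda\omega\,d\nu=Z\int_I\langle\lambda\psi\rangle f_G\,dx$. By the Schwarz inequality and homogeneity, for every finitely supported $\nu$ and every $\tau\ge1$,

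$$\Big|\int\lambda\omega\,d\nu\Big|\le C|\nu|(\Theta)^{1-q}\|\ell_\nu\|_*^q\le C\{\tau^{-q}|\nu|(\Theta)+\tau^{1-q}\|\ell_\nu\|_*\}.$$

Regard $\int\lambda\omega\,d\nu$ as a linear functional of the pair $(\nu,\ell_\nu)$. By the Hahn–Banach theorem it extends, with the last bound, to all pairs $(\nu,u)$ with $\|u\|_*<\infty$. Represent its second component by a function $u_\tau$, so that $\|u_\tau\|_*\le C\tau^{1-q}$. Taking $\nu=\delta_\theta$, we obtain

$$\sup\nolimits_\Theta|\lambda\omega-F_\tau|\le C\tau^{-q},\qquad F_\tau(z)=\int u_\tau(x)e^{-zx}e^{\kappa_0x}h(x)\,dx.$$

The function $F_\tau$ is holomorphic in $D_1$, and $|F_\tau(z)|\le C\tau^{1-q}\beta(2\operatorname{Re}z-\kappa_0)^{-1/2}$.

Fix $\sigma$ with $s/q<\sigma<1$. The difference $F_{2\tau}-F_\tau$ is $O(\tau^{-q})$ on $\Theta$ and $O(\tau^{1-q})$ on $\{U=\sigma\}$. By the maximum principle,

$$|F_{2\tau}(z)-F_\tau(z)|\le C\tau^{-q+U(z)/\sigma}\qquad(z\in D_\sigma).$$

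Hence $F_{2^j}$ converges uniformly on $D_s$ as $j\to\infty$, and its limit divided by $\omega$ extends $\lambda$. The extensions for different $s<q$ agree, which proves (b).

Let $q(\lambda)$ be the supremum of the $q\in(0,1]$ for which $\lambda\in\mathscr A_q$ (Case I), or for which $\lambda$ extends holomorphically to $D_q$ (Case II). Put $q(\lambda)=0$ if there is no such $q$.

COROLLARY 3.4.1. *In Case* I *or* II, *let $\lambda$ be nonconstant. If $0<s<q(\lambda)$, the estimators* (2.3) *have regret $O(n^{-s})$ uniformly over $\mathscr G$. If $s>q(\lambda)$, then $\limsup_n n^sR_n(\lambda)=\infty$.*

PROOF. By Theorems 3.3 and 3.4, only $s>1$ needs attention. Fix a prior on two points at which $\lambda$ differs. In Case I let one of the points be 1, and give it nearly all the mass. Let $\psi$ be $(16n)^{-1/2}$ times the indicator of one point. Lemma 3.1 gives $R_n(\lambda)\ge c/n$.

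This corollary gives a lower bound along a subsequence. For powers of $\theta$ the bound holds at every $n$.

COROLLARY 3.4.2. *In Case* I, *let $\lambda(\theta)=\theta^m$, where $m\ne0$ is real and $-p'/2<m<\gamma$. Then $cn^{-q}\le R_n(\lambda)\le Cn^{-q}(\log n)^A$ for $n\ge4$, with*

$$q=1-\frac{2m}{\max(p,\,2p-k)}\quad(m>0),\qquad q=1-\frac{2|m|}{p'}\quad(m<0).$$

PROOF. We have $|z^m|\le V(|z|)^{1-q}$, so the upper bound comes from Theorem 3.3. For the lower bound, choose $r$ with $V(r)^2=n$, taking $r>1$ if $m>0$ and $r<1$ if $m<0$. Apply Lemma 3.2 with $n_0=1$, $v_0=2$ and both indicators of choice 1. It gives $\{\lambda(2r)-\lambda(r)\}^2\le CnR_n(\lambda)$, and the left side is a positive constant times $n^{1-q}$.

**4. Examples.** Take $f(x\mid\theta)=\theta e^{-\theta x}$, $x>0$, for which (1.3) holds with $k=1$. For $\lambda(\theta)=\theta$ and a gamma prior of shape $\alpha\ge1$, Lin obtained the exponent $\alpha(r-1)/\{(3\alpha+2)(r+1)\}$, where $r$ is the order of his kernels. A gamma prior of any shape $\alpha>0$ satisfies (1.4) for every $p$, every $p'<\alpha$ and a suitable $M$. For $p>\frac32$, Corollary 3.4.2 gives the exponent

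$$q=1-\frac2{2p-1},$$

and no larger exponent is possible over that class.

The following values hold for every family and every class of priors in Case I. Here $t$ and $s$ are positive constants. None of these functions admits (1.2).

| $\lambda(\theta)$ | $q(\lambda)$ | Reason |
|---|---|---|
| $e^{-t\theta}$, $\log\theta$ | $1$ | (3.1) holds in the right half-plane |
| $1/(1+\theta^s)$ | $\min(1,2/s)$ | poles at $e^{\pm i\pi/s}$ |
| $\exp(-\theta^s)$ | $\min(1,1/s)$ | faster than polynomial growth just beyond the angle $\pi/(2s)$ |
| $\cos\theta$ | $0$ | exponential growth on every nonreal ray |
| $\min(\theta,1)$ | $0$ | not analytic |

The functions in the first row, among them the reliability $e^{-t\theta}$ of the exponential distribution, have regret $O(n^{-1}(\log n)^A)$. The second row shows that every exponent in $(0,1]$ is the exact one for some bounded, monotone, real analytic function.

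Case II covers further carriers, such as the inverse Gaussian $x^{-3/2}e^{-1/x}$, and $(1+x)^{-2}$ and $\exp(\pm x^{1/2})$, on $x>0$. The exponent does not depend on which carrier is used. It equals 1 exactly when $\lambda$ is holomorphic in $\operatorname{Re}z>\kappa_0/2$, as are $1/\theta$ and $\cos\theta$.

For $\lambda(\theta)=1/(z_0-\theta)$ with $z_0>\kappa_1$, the exponent in Case II is $U(z_0)$. The Schwarz–Christoffel map of the upper half-plane onto a rectangle evaluates it as

$$q(\lambda)=\int_{\kappa_1}^{z_0}\frac{du}{\Pi(u)^{1/2}}\bigg/\int_{\kappa_1}^\infty\frac{du}{\Pi(u)^{1/2}},\qquad\Pi(u)=u(u+\kappa_1-\kappa_0)(u-\kappa_0)(u-\kappa_1).$$

This increases from 0 to 1 as the pole recedes from $\Theta$.

## REFERENCES

[1] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[2] Chen, J., Gu, J. and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

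[3] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[4] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[5] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[6] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

[7] Kang, B., Polyanskiy, Y. and Teh, A. (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

[8] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

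[9] Li, J., Gupta, S. S. and Liese, F. (2005). Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference* **131** 101–115.

[10] Lin, P.-E. (1975). Rates of convergence in empirical Bayes estimation problems: Continuous case. *Ann. Statist.* **3** 155–164.

[11] Pensky, M. (1997). A general approach to nonparametric empirical Bayes estimation. *Statistics* **29** 61–80.

[12] Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* **45** 1516–1541.

[13] Pensky, M. and Singh, R. S. (1999). Empirical Bayes estimation of reliability characteristics for an exponential family. *Canad. J. Statist.* **27** 127–136.

[14] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

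[15] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[16] Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.* **35** 1–20.

[17] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7** 890–902.

[18] Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. Amer. Math. Soc., Providence.

[19] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.
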